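# SHARP STEP SIZES FOR OPTIMISTIC METHODS WITH COMPRESSED GRADIENT DIFFERENCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Agnostic federated learning is a saddle point problem, and the recent method `ADI` solves it by feeding the unbiased `DIANA` estimator into an optimistic step. Its bound on the number of rounds grows as $\omega^{3/2}$ in the compression rate $\omega$, faster than the messages shrink. We prove that this loss is real and identify its cause. For monotone problems, we determine how the largest usable step size depends on the weight given to the compressed correction. Weights slightly below one diverge at every step size, weight one costs exactly $\omega^{3/2}$, and weight two costs only $\omega$. With $M$ clients, the doubled correction needs $\mathcal O((1+\omega/\sqrt M)/\varepsilon)$ rounds and never sends an uncompressed vector. It saves a factor $M^{1/2}$ in communication, whereas the best tuning of the unbiased method saves $M^{1/3}$.

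## 1 INTRODUCTION

When clients hold different data, training a shared model often takes the form of a game. In agnostic federated learning (Mohri et al., 2019), an adversary chooses the weights of $M$ local losses:

$$\min_{\theta\in\mathbb R^d}\max_{\pi\in\Lambda}\sum_{i=1}^M\pi_if_i(\theta),\qquad \Lambda=\{\pi\in\Delta^{M-1}:\pi_i\le a/M\},\quad 1\le a\le M. \tag{1}$$

For convex losses this is a monotone variational inequality. Solving it over a network requires many uploads, which are commonly shortened by randomized compression.

**Definition 1.** *A random map $\mathcal Q$ is an unbiased compressor with rate $\omega\ge1$ if $\mathbb E\mathcal Q(x)=x$ and $\mathbb E\|\mathcal Q(x)\|^2\le\omega\|x\|^2$ for all $x$.*

The basic example is the *sparsifier*. It keeps each coordinate independently with probability $1/\omega$ and multiplies it by $\omega$. Messages become $\omega$ times shorter on average, so compression helps only if the number of rounds grows by less than a factor $\omega$.

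In `DIANA` (Mishchenko et al., 2024), each client compresses the difference between its gradient and a stored memory. The server adds the compressed correction $\hat\Delta$ to the total memory $h$ and obtains an unbiased estimate. `ADI` (Anonymous, 2026) combines this estimate with the optimistic method of Popov (1980). For convex, $L_0$-Lipschitz and $L_1$-smooth losses, its stated number of rounds is

$$\mathcal O\left(\frac1\varepsilon\left[L_0\omega^{3/2}+L_0\sqrt M+L_1\Big(\sqrt{a\omega^3/M}+\omega\Big)\right]\right). \tag{2}$$

Its authors observe that the guarantee deteriorates as compression gets stronger. This does not happen to `DIANA` in convex minimization, where the dependence on $\omega$ is linear. We therefore ask:

*Is the exponent $3/2$ a real cost of combining optimism with compressed differences, and if so, which part of the method is responsible?*

## 2 OUR CONTRIBUTION

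- **A sharp threshold.** We study the optimistic method with the estimator $h+\nu\hat\Delta$. For every $\nu\in[1,2]$, we find its largest usable step size and its best rate up to absolute constants. Slightly below the unbiased value $\nu=1$, no step size works.

- **A barrier and its removal.** With $\nu=1$, no choice of step size, optimism, memory rate and compression rate saves more than order $M^{1/3}$ in communication. Setting $\nu=2$ saves $M^{1/2}$. It also improves the round complexity of `MASHA1` and removes its uncompressed transmissions.

- **The exact cost of `ADI`.** We improve (2) to $\mathcal O((L_0+L_1)(1+\sqrt{a\omega^3/M})/\varepsilon)$ and prove that the term $L_0\sqrt{a\omega^3/M}$ is necessary for `ADI`. With $\nu=2$, the factor $\omega^{3/2}$ becomes $\omega$.

## 3 RELATED WORKS

### 3.1 Weighting methods

Compressed methods for (1) were proposed by Anonymous (2026) and Bai et al. (2026). With full gradients and a min-max subproblem at the server, (1) can be solved in $\mathcal O(\varepsilon^{-1/2})$ rounds (Lan & Zhang, 2022). Our lower bounds concern optimistic methods, which apply to all monotone operators. They are not bounds on the complexity of (1) itself.

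### 3.2 Methods for saddle point problems

We use the optimistic telescoping argument of Malitsky & Tam (2020). An early variance-reduced version (Alacaoglu et al., 2021) did not improve on deterministic complexity. Alacaoglu & Malitsky (2022) obtained an improvement by pulling the iterate toward a snapshot at which the full operator is evaluated. Kovalev et al. (2022) and Pichugin et al. (2023) made this *negative momentum* optimal under batching. Our upper bound borrows their idea: we show that overweighting the correction is equivalent to negative momentum toward a running average.

Without compression, stability of optimistic methods has been studied by Anagnostides & Panageas (2022), in the frequency domain, and by Hadiji & Sachs (2026). Fujimoto et al. (2025) offset feedback delays with extra optimism. Our lower bounds follow the loop-gain approach to multiplicative noise of Willems & Blankenship (1971).

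### 3.3 Compression methods

For monotone problems, `MASHA1` (Beznosikov et al., 2022) needs $\mathcal O((\sqrt\omega+\omega/\sqrt M)/\varepsilon)$ rounds. It and its optimistic variant (Beznosikov & Gasnikov, 2022) periodically send full vectors. The `DIANA`-based method of Beznosikov et al. (2023) avoids this but assumes cocoercivity.

A free weight on the correction appears in `EF-BV` (Condat et al., 2022), which interpolates between `DIANA` and `EF21` (Richtárik et al., 2021), and in `SVAG` (Morin & Giselsson, 2022). Those works treat minimization or cocoercive operators. We know of no earlier matching bounds for this family on monotone problems.

## 4 SETUP

Let $z=(\theta,\pi)\in\mathcal Z=\Theta\times\Lambda$, with $\Theta\subseteq\mathbb R^d$ closed and convex. Put

$$\|z\|^2=\|\theta\|_2^2+\|\pi\|_1^2,\qquad D(z,z')=\tfrac12\|\theta-\theta'\|_2^2+\mathrm{KL}(\pi\|\pi').$$

The operator is $F=(\sum_{i=1}^MF_i,\,F_0)$. Client $i$ holds $F_i(z)\in\mathbb R^d$, and the $\pi$-block $F_0$ is transmitted exactly. In the *plain setting* there is no $\pi$-block and $\Theta=\mathbb R^d$. Compressors are independent across clients and rounds.

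**Assumption 1.** *$F$ is monotone: $\langle F(z)-F(z'),z-z'\rangle\ge0$.*

**Assumption 2.** *$\|F(z)-F(z')\|_*\le L\|z-z'\|$.*

**Assumption 3.** *$\sum_{i=1}^M\|F_i(z)-F_i(z')\|^2\le2\ell^2D(z,z')$.*

In the plain setting, Cauchy–Schwarz lets us assume $L\le\ell\sqrt M$. An average of $M$ operators that are each $L$-Lipschitz has $\ell=L/\sqrt M$.

For a compact $\mathcal U\subseteq\mathcal Z$, accuracy is measured by

$$\mathbf{Gap}(\bar z_K)=\max_{u\in\mathcal U}\langle F(u),\bar z_K-u\rangle,\qquad \bar z_K=\frac1K\sum_{k=1}^Kz^k.$$

## 5 ALGORITHMS AND THEORETICAL ANALYSIS

### 5.1 Description of the algorithm

Write $h^k=\sum_ih_i^k$ and $\hat\Delta^k=\sum_i\hat\Delta_i^k$.

**Algorithm 1** (plain setting)

*Parameters:* $\gamma,\nu>0$, $\alpha\ge0$, $\beta\in(0,1]$. *Input:* $z^0$, $g^{-1}=0$, and memories with $h^0=0$. For $k=0,1,\dots$:

1. Client $i$ forms $\Delta_i^k=F_i(z^k)-h_i^k$, sends $\hat\Delta_i^k=\mathcal Q(\Delta_i^k)$, and sets $h_i^{k+1}=h_i^k+\beta\hat\Delta_i^k$.
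2. The server forms $g^k=h^k+\nu\hat\Delta^k$.
3. It broadcasts $z^{k+1}=z^k-\gamma\big((1+\alpha)g^k-\alpha g^{k-1}\big)$.

The choice $\nu=1$ gives the `DIANA` estimator, and $\nu=\beta=1/\omega$ gives that of `EF21`. The analysis is governed by the *look-ahead*

$$\lambda=\alpha-\frac12+\frac{\nu-1}{\beta}.$$

Informally, the memory is about $1/\beta$ rounds old, so overweighting the correction extrapolates by $(\nu-1)/\beta$ rounds. Consider a game that rotates by a small angle $s$ per round. Look-ahead removes a fraction $2\lambda s^2$ of the squared distance to the solution, while compression adds a fraction of order $\gamma^2\ell^2\omega s^2/\beta^2$. The threshold below is where these effects balance.

For constrained problems we use the following form, in which $\alpha=1$ and $\nu\in[1,2]$.

**Algorithm 2** (general setting)

Set $p=\beta/\nu$ and $\rho=\beta-p$. *Input:* $z^0$ with positive weights, arbitrary memories, $A_0=D(\cdot,z^0)$, and $v^{-1}=(h^0,F_0(z^0))$. For $k=0,1,\dots$:

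1. The clients act as in Algorithm 1, and the server forms $v^k=(h^k+\hat\Delta^k,F_0(z^k))$.
2. $z^{k+1}=\arg\min_{z\in\mathcal Z}\{\gamma\nu\langle2v^k-v^{k-1},z\rangle+(1-\rho)D(z,z^k)+\rho A_k(z)\}$.
3. $A_{k+1}=(1-p)A_k+pD(\cdot,z^k)$.

Up to a constant, $A_k$ is the divergence from one running average, arithmetic in $\theta$ and geometric in $\pi$. The server therefore stores one extra point.

**Lemma 1.** *In the plain setting with $h^0=0$, $\alpha=1$ and $\nu\in[1,2]$, the two algorithms produce the same iterates.*

### 5.2 Convergence guarantees

Define the initial error

$$V=2\max_{u\in\mathcal U}D(u,z^0)+\frac1{L^2}\Big\|\sum_i\Delta_i^0\Big\|^2+\frac1{\ell^2}\sum_i\|\Delta_i^0\|^2 .$$

**Theorem 1.** *Let Assumptions 1–3 hold, $\beta\le1/\omega$ and $\nu\in[1,2]$. If*

$$\gamma\le\frac1{144\,\Gamma},\qquad \Gamma=L+\frac\ell\beta\sqrt{\frac{\omega-1}{\lambda}},$$

*then Algorithm 2 satisfies $\mathbb E\,\mathbf{Gap}(\bar z_K)\le V/(\gamma K)$ for all $K\ge1$.*

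The last two terms of $V$ can be made small without full transmissions. Each repetition of the client step at $z^0$ with $\beta=1/\omega$ multiplies $\mathbb E\sum_i\|\Delta_i^0\|^2$ by at most $1-1/\omega$.

### 5.3 Matching lower bounds

For fixed parameters, define the *rate constant*

$$\mathcal C=\sup\frac{K\,\mathbb E\,\mathbf{Gap}(\bar z_K)}{V}.$$

The supremum is over $K$, dimensions, problems with the given $M,L,\ell$, compressors of rate $\omega$, initial data, and sets $\mathcal U$ with $V>0$. Thus $\mathcal CV/K$ is the best possible guarantee of the form in Theorem 1.

**Theorem 2.** *Consider Algorithm 1 with $M\ge2$, $\omega>1$ and $L\le\ell\sqrt M$. If $\mathcal C<\infty$, then $\lambda>0$, $\beta\le2/\omega$, $\mathcal C\ge1/(6\gamma)$, and*

$$\gamma\max\left\{L,\ (1+\alpha)\nu L,\ (1+\alpha)\nu\ell\sqrt{\omega-1},\ \ell\sqrt{\frac{\omega-1}\beta},\ \frac\ell\beta\sqrt{\frac{\omega-1}\lambda}\right\}\le12. \tag{3}$$

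*This remains true if the supremum is restricted to the sparsifier and to bilinear games in which every $F_i$ is $\ell/\sqrt M$-Lipschitz.*

**Corollary 1.** *In the setting of Theorem 2, let $\alpha=1$, $\omega\ge2$ and $\beta=1/\omega$. Then*

$$\inf_\gamma\mathcal C=\begin{cases}\infty,&\nu\le1-\dfrac1{2\omega},\\[2mm] \Theta\left(L+\dfrac{\ell\,\omega^{3/2}}{\sqrt{1+(\nu-1)\omega}}\right),&1\le\nu\le2.\end{cases}$$

In particular, optimistic `EF21` fails at every step size. The rate constant is $\Theta(L+\ell\omega^{3/2})$ for optimistic `DIANA` and $\Theta(L+\ell\omega)$ for the doubled correction.

With the sparsifier, the total upload is proportional to $\mathcal C/\omega$. Tuning the other parameters cannot replace the change in $\nu$.

**Corollary 2.** *Let $M\ge2$, $\ell=L/\sqrt M$ and $\omega\ge2$.*

*(i) For $\nu=1$ and any $\alpha,\beta,\gamma$,*
$$\mathcal C=\Omega\big(L\,[1+\omega M^{-1/3}+\omega^{7/6}M^{-1/2}]\big).$$
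*The infimum of $\mathcal C/\omega$ over $\alpha,\beta,\gamma,\omega$ is $\Theta(LM^{-1/3})$.*

*(ii) The infimum of $\mathcal C$ over $\alpha,\beta,\gamma,\nu$ is $\Theta(L[1+\omega M^{-1/2}])$, and $\alpha=1$, $\beta=1/\omega$, $\nu=2$ attain this order. For $\omega\ge\sqrt M$ they give $\mathcal C/\omega=\Theta(LM^{-1/2})$.*

Theorem 1 also covers partial participation, where $\mathcal Q(x)=\omega x$ with probability $1/\omega$ and $\mathcal Q(x)=0$ otherwise. With $\beta=1/\omega$, the memories form a `SAGA` table. Taking $\omega=M$ and $\nu=2$ solves monotone finite sums with $\mathcal O(\sqrt M\,LV/\varepsilon)$ expected component evaluations and no full passes.

### 5.4 Guarantees in the agnostic setting

For problem (1), take $F_i(z)=\pi_i\nabla f_i(\theta)$ and $F_0(z)=-(f_i(\theta))_{i=1}^M$. Algorithm 2 with $\nu=1$ and $\beta=1/\omega$ is `ADI` with the parameters of its original analysis.

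**Corollary 3.** *Let the losses be convex, $L_0$-Lipschitz and $L_1$-smooth. With $\beta=1/\omega$ and $\gamma=1/(144\Gamma)$, Algorithm 2 reaches expected gap $\varepsilon$ in*

$$\mathcal O\Big(\frac{(L_0+L_1)V}\varepsilon\Big[1+\omega^{3/2}\sqrt{\frac aM}\Big]\Big)\ \text{ rounds for }\nu=1,\qquad \mathcal O\Big(\frac{(L_0+L_1)V}\varepsilon\Big[1+\omega\sqrt{\frac aM}\Big]\Big)\ \text{ rounds for }\nu=2.$$

Theorem 2 does not apply directly here, because the losses are sent exactly and the weight update is nonlinear. The exponent is nevertheless the same.

**Theorem 3.** *There is an absolute constant $c_0$ with the following property. Let $M\ge8$, $1<a\le M$ and $\omega\ge c_0$. Let $\mathcal C$ be the rate constant of `ADI` on problems (1) with $L_0$-Lipschitz linear losses and $d=2$. Then $\mathcal C\ge1/(4\gamma)$, and $\mathcal C=\infty$ whenever $\gamma L_0\sqrt{a\omega^3/M}\ge c_0$. Consequently, for $a\omega^3\ge M$,*

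$$\inf_\gamma\mathcal C=\Theta\big(L_0\sqrt{a\omega^3/M}\big).$$

The proof uses a small set $\mathcal U$ around a saddle point and a specially chosen compressor. Both are allowed by the original guarantee for `ADI`. For the sparsifier, the proof gives the same conclusion for the root-mean-square gap.

## 6 DISCUSSION

On a slowly rotating game, one round of optimism has to absorb the noise of a memory that is $\omega$ rounds old. This is the source of the exponent $3/2$. Doubling the correction extends the look-ahead to the age of the memory, with no change on the clients.

Our results concern constant parameters and exact local operators. For $\alpha\ne1$ or $\nu\notin[1,2]$ we prove only necessary conditions. In particular, we do not claim that the exponent $7/6$ is attained. We also do not claim that the dependence on $L_1$ in Corollary 3 is tight.

## A ADDITIONAL COMPARISON WITH PRIOR WORKS

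The table gives the coefficient of $L/\varepsilon$ in the number of rounds, for a monotone average of $M$ operators that are each $L$-Lipschitz. Initial errors are omitted. The last three rows use $\alpha=1$, $\beta=1/\omega$ and $\omega\ge2$.

| Method | Rounds | Uncompressed uploads |
|---|---|---|
| `MASHA1` | $\mathcal O(\sqrt\omega+\omega/\sqrt M)$ | periodic |
| Optimistic `EF21` (this work) | diverges | none |
| Optimistic `DIANA` (this work) | $\Theta(1+\omega^{3/2}/\sqrt M)$ | none |
| Doubled correction (this work) | $\Theta(1+\omega/\sqrt M)$ | none |

## B GENERAL INEQUALITIES AND NOTATION

Pinsker's inequality gives $D(z,z')\ge\frac12\|z-z'\|^2$. The compression errors are $\xi_i^k=\hat\Delta_i^k-\Delta_i^k$ and $\xi^k=\sum_i\xi_i^k$. Put $e_k=\sum_i\mathbb E\|\Delta_i^k\|^2$. By independence and Definition 1,

$$\mathbb E\|\xi^k\|^2=\sum_i\mathbb E\|\xi_i^k\|^2\le(\omega-1)e_k. \tag{4}$$

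We identify $\mathbb R^2$ with $\mathbb C$ and write $\iota$ for the imaginary unit. The transform of a sequence is $x(\zeta)=\sum_{k\ge0}x^k\zeta^{-k}$.

For a rational function $r(\zeta)=\sum_{n\ge1}r_n\zeta^{-n}$, let $\|r\|^2=\sum_n|r_n|^2$. This is infinite if $r$ has a pole in $|\zeta|\ge1$. Otherwise, by Parseval's identity, it equals the mean of $|r|^2$ on the unit circle. In both cases it is at least that mean.

## C AUXILIARY LEMMAS

Part (b) of the next lemma is an elementary variant of hypercontractivity for analytic polynomials (Weissler, 1980).

**Lemma 2.** *Let $\xi_1,\xi_2,\dots$ be bounded complex martingale differences, and let $\mathbb E_n$ condition on the past of $\xi_n$. For deterministic coefficients and $\kappa>0$, define*

$$O_n=o_n+\sum_{j<n}\phi_{nj}\xi_j,\qquad W_n=|o_n|^2+\kappa\sum_{j<n}|\phi_{nj}|^2W_j.$$

*Let $Y=y+\sum_{n\le N}t_n\xi_n$ with deterministic $y,t_n\in\mathbb C^m$, and let $R^2=\|y\|^2+\kappa\sum_{n\le N}\|t_n\|^2W_n$.*

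*(a) If $\mathbb E_n|\xi_n|^2\ge\kappa|O_n|^2$ for all $n$, then $\mathbb E\|Y\|^2\ge R^2$.*

*(b) If, for all $n$, the conditional law of $\xi_n$ is invariant under multiplication by $\iota$ and $\mathbb E_n|\xi_n|\ge2\sqrt\kappa|O_n|$, then $\mathbb E\|Y\|\ge R$.*

*Proof.* (a) Orthogonality and induction give $\mathbb E|O_n|^2\ge W_n$. Apply orthogonality once more, to $Y$.

(b) We use induction on $N$, for all $m$ at once. The case $N=0$ is trivial, and we may assume $t_N\neq0$. Write

$$Y'=Y-t_N\xi_N=\mu t_N+Y_\perp,\qquad Y_\perp\perp t_N.$$

Let $\xi'$ be $\xi_N$ multiplied by the phase that turns $\mu$ into $|\mu|$. Then $\|Y\|$ is the Euclidean norm of

$$\big(\|Y_\perp\|,\ \|t_N\|(|\mu|+\operatorname{Re}\xi'),\ \|t_N\|\,|\operatorname{Im}\xi'|\big).$$

By invariance, $2\mathbb E_N|\operatorname{Im}\xi'|=\mathbb E_N(|\operatorname{Re}\xi'|+|\operatorname{Im}\xi'|)\ge\mathbb E_N|\xi_N|$. Jensen's inequality now gives

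$$\mathbb E_N\|Y\|\ge\big\|\big(Y',\ \sqrt\kappa\,\|t_N\|\,O_N\big)\big\|.$$

The vector on the right is affine in $\xi_1,\dots,\xi_{N-1}$. By the definition of $W_N$, it has the same value of $R$, so the induction hypothesis applies. □

**Lemma 3.** *Let $W_k\ge0$ be not all zero, with $W_k\ge\sum_{j<k}w_{k-j}W_j$, where $w_n\ge0$ and $\sum_nw_n>1$. Then $\limsup_kW_k^{1/k}>1$.*

*Proof.* Choose $t<1$ with $\sum_nw_nt^n>1$. The positive quantity $G=\sum_kW_kt^k$ satisfies $G\ge G\sum_nw_nt^n$, so it is infinite. □

## D MISSING PROOFS

### D.1 Upper bound

*Proof of Lemma 1.* Up to a constant, $A_k(z)=\frac12\|z-w^k\|^2$, where $w^0=z^0$ and $w^{k+1}=w^k+p(z^k-w^k)$. Algorithm 2 reads

$$z^{k+1}=z^k-\rho(z^k-w^k)-\gamma\nu(2v^k-v^{k-1}).$$

Since $p+\rho=\beta$, we get $z^{k+1}-w^{k+1}=(1-\beta)(z^k-w^k)-\gamma\nu(2v^k-v^{k-1})$. With $h^{-1}=0$, we also have $h^{k+1}=(1-\beta)h^k+\beta v^k$ for all $k\ge-1$. Induction gives

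$$z^k-w^k=-\frac{\gamma\nu}\beta(2h^k-h^{k-1}).$$

Substitute this into the update and use $\rho\nu/\beta=\nu-1$ and $g^k=\nu v^k-(\nu-1)h^k$. The result is $z^{k+1}=z^k-\gamma(2g^k-g^{k-1})$. □

For the rest of this subsection, put

$$\delta_k=D(z^k,z^{k-1}),\qquad m_k=A_{k-1}(z^k),\qquad S=\sum_{k=1}^K(\delta_k+2\rho m_k).$$

Note that $\rho\le1/2$. The iterates and memories have finite second moments, by induction.

**Lemma 4.** *Under the hypotheses of Theorem 1,*
$$\sum_{k=0}^Ke_k\le\frac{72\ell^2}{\beta^2\lambda}\mathbb ES+\frac{6e_0}\beta.$$

*Proof.* Split $h_i^k=\bar h_i^k+n_i^k$, where $\bar h_i^0=F_i(z^0)$ and

$$\bar h_i^{k+1}=(1-\beta)\bar h_i^k+\beta F_i(z^k),\qquad n_i^{k+1}=(1-\beta)n_i^k+\beta\xi_i^k.$$

Let $N_k=\sum_i\mathbb E\|n_i^k\|^2$, $b_i^k=F_i(z^k)-\bar h_i^k$ and $B_k=\sum_i\|b_i^k\|^2$. All sums over $k$ below end at $K$.

We have $N_0=e_0$ and, by (4), $N_{k+1}\le(1-\beta)^2N_k+\beta^2(\omega-1)e_k$. Since $\beta(\omega-1)/(2-\beta)\le1/2$, summing gives $\sum N_k\le e_0/\beta+\frac12\sum e_k$. Young's inequality gives $e_k\le3\mathbb EB_k+\frac32N_k$. Hence

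$$\sum e_k\le12\sum\mathbb EB_k+6e_0/\beta. \tag{5}$$

We bound $B_k$ in two ways. First, $b_i^0=0$ and $b_i^k=(1-\beta)b_i^{k-1}+F_i(z^k)-F_i(z^{k-1})$. Convexity and Assumption 3 give $B_k\le(1-\beta)B_{k-1}+2\ell^2\delta_k/\beta$, so

$$\beta^2\sum B_k\le2\ell^2\sum\delta_k .$$

Second,

$$\bar h_i^k=(1-\beta)^kF_i(z^0)+\sum_{j<k}\beta(1-\beta)^{k-1-j}F_i(z^j).$$

The function $A_k$ is the analogous mixture of the $D(\cdot,z^j)$, with $p$ in place of $\beta$. Each displayed weight is at most $\nu$ times the corresponding weight in $A_k$. By Jensen's inequality,

$$B_k\le2\ell^2\nu A_k(z^k)\le2\ell^2(2m_k+\beta\delta_k).$$

Together the two bounds give $(\beta^2+\rho)\sum B_k\le3\ell^2S$. Finally, $\beta^2\lambda=\beta^2/2+\nu\rho\le2(\beta^2+\rho)$. Substitution into (5) completes the proof. □

*Proof of Theorem 1.* Put $\eta=\gamma\nu\le1/(72\Gamma)$ and $\Phi_k(u)=D(u,z^k)+(\nu-1)A_k(u)$. The three-point inequality for step 2, together with step 3, gives

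$$\eta\langle2v^k-v^{k-1},z^{k+1}-u\rangle\le\Phi_k(u)-\Phi_{k+1}(u)-(1-\rho)\delta_{k+1}-\rho m_{k+1}.$$

Unmarked sums below run over $0\le k<K$. Telescoping yields

$$\eta\sum\langle2v^k-v^{k-1},z^{k+1}-u\rangle\le\nu D(u,z^0)-D(u,z^K)-S/2. \tag{6}$$

Set $z^{-1}=z^0$, $F^k=F(z^k)$ and $\xi^{-1}=-\sum_i\Delta_i^0$. Then $v^k=F^k+(\xi^k,0)$ for all $k\ge-1$. The sum in (6) therefore splits into an operator part $T_1$ and a noise part $T_2$.

By Assumptions 1 and 2,

$$\begin{aligned}T_1&=\sum_{k=1}^K\langle F^k,z^k-u\rangle-\langle F^K-F^{K-1},z^K-u\rangle+\sum_{k=1}^{K-1}\langle F^k-F^{k-1},z^{k+1}-z^k\rangle\\&\ge K\langle F(u),\bar z_K-u\rangle-2LS-LD(u,z^K).\end{aligned}$$

Let $\vartheta$ be the first block of $u$. Then

$$\begin{aligned}T_2={}&\sum\langle\xi^k,\theta^k-\theta^0\rangle+\Big\langle\sum\xi^k,\theta^0-\vartheta\Big\rangle-\langle\xi^{-1},\theta^0-\vartheta\rangle\\&+\langle\xi^{K-1},\theta^K-\vartheta\rangle+\sum\langle\xi^k-\xi^{k-1},\theta^{k+1}-\theta^k\rangle.\end{aligned}$$

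Apply $\eta|\langle x,y\rangle|\le\eta^2\|x\|^2+\frac14\|y\|^2$ to the three middle terms, and $\eta|\langle x,y\rangle|\le4\eta^2\|x\|^2+\frac1{16}\|y\|^2$ to the last sum. This gives

$$-\eta T_2\le Z+D(u,z^0)+\tfrac12D(u,z^K)+S/8,$$

$$Z=-\eta\sum\langle\xi^k,\theta^k-\theta^0\rangle+\eta^2\Big\|\sum\xi^k\Big\|^2+17\eta^2\sum_{k=-1}^{K-1}\|\xi^k\|^2 .$$

The variable $Z$ does not depend on $u$. Since $\eta L\le1/16$, inequality (6) implies

$$\eta K\,\mathbf{Gap}(\bar z_K)+S/4\le(\nu+1)\max_{\mathcal U}D(u,z^0)+Z. \tag{7}$$

In particular, $S$ is integrable. By orthogonality, (4) and Lemma 4,

$$\mathbb EZ\le18\eta^2\|\xi^{-1}\|^2+1296\,\eta^2\Gamma^2\,\mathbb ES+108\,\eta^2(\omega-1)e_0/\beta.$$

The first term is at most $\|\xi^{-1}\|^2/L^2$, and the second is at most $\mathbb ES/4$. The third is at most $e_0/\ell^2$, because $\eta^2(\omega-1)/\beta\le\beta\lambda/(72\ell)^2$ and $\beta\lambda\le3/2$. Take expectations in (7) and divide by $\nu\ge1$ to obtain $\gamma K\,\mathbb E\,\mathbf{Gap}(\bar z_K)\le V$. □

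### D.2 Lower bounds in the plain setting

Let $v^k=h^k+\hat\Delta^k$. The transforms of the sequences in Algorithm 1 satisfy

$$h=\frac{\beta\,v}{\zeta-1+\beta},\qquad z=\frac{\zeta z^0}{\zeta-1}-\gamma Pv,\qquad P(\zeta)=\frac{((1+\alpha)\zeta-\alpha)(\nu(\zeta-1)+\beta)}{\zeta(\zeta-1)(\zeta-1+\beta)}. \tag{8}$$

For $s>0$, define the monic cubic $\chi=\zeta(\zeta-1)(\zeta-1+\beta)(1+\iota sP)$ and

$$r(\zeta)=-\gamma\,\frac{\zeta-1}{\zeta-1+\beta}\cdot\frac{P}{1+\iota sP}.$$

**Lemma 5.** *If $\lambda\le0$, then $\|r\|\to\infty$ as $s\to0$. If $\lambda>0$, then all roots of $\chi$ lie in the open unit disc for small $s$, and*

$$\liminf_{s\to0}\|r\|^2\ge\gamma^2\max\Big\{(1+\alpha)^2\nu^2,\ \frac1{8\beta},\ \frac1{2\beta^2\lambda}\Big\}.$$

*Proof.* Expanding at $t=0$ gives $1/P(e^t)=t-\lambda t^2+O(t^3)$. At $s=0$ the roots of $\chi$ are $0$, $1-\beta$ and $1$. By the implicit function theorem, the last one moves to

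$$\exp\big(-\iota s-\lambda s^2+O(s^3)\big).$$

This proves the claim about the roots. For $\lambda<0$ and small $s$, this root is a pole of $r$ outside the disc, so $\|r\|=\infty$.

For $\lambda\ge0$, parametrize the circle by $\zeta=\exp(\iota(-s+s^2x))$. For fixed $x$ we have $1/P+\iota s=s^2(\lambda+\iota x+o(1))$ and $|\zeta-1|\sim s$. Fatou's lemma gives

$$\liminf_{s\to0}\|r\|^2\ge\frac{\gamma^2}{2\pi\beta^2}\int_{\mathbb R}\frac{dx}{x^2+\lambda^2}=\frac{\gamma^2}{2\beta^2\lambda},$$

which is infinite when $\lambda=0$.

Next, $r_1=-\gamma(1+\alpha)\nu$. Finally, $\lim_{s\to0}|r(1+\beta)|=\frac\gamma2P(1+\beta)\ge\gamma/(4\beta)$, and Cauchy–Schwarz gives $\|r\|^2\ge2\beta|r(1+\beta)|^2$. □

*Proof of Theorem 2.* On $\mathbb C$, take $F_i(z)=\iota c_iz$ with real $|c_i|\le\ell/\sqrt M$ and $\sigma=\sum_ic_i\in(0,L]$. These are operators of bilinear games, and Assumptions 1–3 hold. Use the sparsifier, $z^0=1$ and $h_i^0=0$. Put $s=\gamma\sigma$.

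**Step 1: reduction to second moments.** Take $N$ copies of this game, started from $N^{-1/2}(1,\dots,1)$, and let $\mathcal U$ be the unit ball. Then $V\le6$ and $\mathbf{Gap}(\bar z_K)=\sigma\|\bar z_K\|$. The copies evolve independently. Letting $N\to\infty$, the law of large numbers and Fatou's lemma give

$$\mathcal C\ge\frac\sigma6\sup_K\Big(\mathbb E\Big|\sum_{k=1}^Kz^k\Big|^2\Big)^{1/2}, \tag{9}$$

where $z^k$ denotes the iterates of one unscaled copy.

**Step 2: the noise loop.** Substituting $v=\iota\sigma z+\xi$ into (8), and using the memory update, gives

$$z=\frac{\zeta^2(\zeta-1+\beta)}{\chi}-\frac{\gamma P}{1+\iota sP}\,\xi,\qquad \Delta_i=\frac{\iota c_i(\zeta-1)z-\beta\xi_i}{\zeta-1+\beta}. \tag{10}$$

Thus the coefficient of $\xi_i^k$ in $\Delta_j^{k+n}$ is

$$\phi_n^{ji}=\iota c_jr_n-\mathbf 1_{\{i=j\}}\beta(1-\beta)^{n-1}.$$

Apply Lemma 2(a) with indices $(k,i)$ in lexicographic order, $O_{(k,i)}=\Delta_i^k$ and $\kappa=\omega-1$. The totals $W_k=\sum_iW_{(k,i)}$ satisfy $W_0>0$ and

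$$W_k\ge\sum_{l<k}w_{k-l}W_l,\qquad w_n=(\omega-1)\min_i\sum_j|\phi^{ji}_n|^2.$$

The coefficient of each $\xi_i^{K-1}$ in $\sum_{k=1}^Kz^k$ is $r_1\ne0$. The second moment in (9) is therefore at least $(\omega-1)|r_1|^2W_{K-1}$. By Lemma 3, finiteness of $\mathcal C$ forces

$$\sum_nw_n\le1. \tag{11}$$

**Step 3: slow rotation with heterogeneous clients.** Let $c_i=b_i+\sigma/M$. The $b_i$ alternate between $\pm\ell/(2\sqrt M)$, except that $b_M=0$ when $M$ is odd. For every $i$ we have $\sum_{j\ne i}b_j^2\ge\ell^2/12$, and so $\sum_{j\ne i}c_j^2\ge\ell^2/16$ for small $\sigma$. Then (11) yields

$$(\omega-1)\ell^2\|r\|^2\le16.$$

Let $\sigma\to0$. Lemma 5 gives $\lambda>0$ and the bounds on the last three entries of (3).

**Step 4: slow rotation with identical clients.** Let $c_i=\sigma/M$ and $\sigma\to0$. Each $r_n$ stays bounded, so (11) and Fatou's lemma give $(\omega-1)\beta/(2-\beta)\le1$. This is $\beta\le2/\omega$.

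For small $\sigma$, the roots of $\chi$ lie in the open disc. Evaluating the first term of $z$ in (10) at $\zeta=1$ gives $\sum_{k\ge0}\mathbb Ez^k=1/(\iota s)$. By (9),

$$\mathcal C\ge\frac\sigma6\Big|\frac1{\iota s}-1\Big|\ge\frac1{6\gamma}.$$

**Step 5: fast rotation.** Let $c_i=L/M$, so that $s=\gamma L$. By (10), a root of $\chi$ outside the closed disc would make $\mathbb Ez^k$ unbounded, contradicting (9). Hence the coefficients of $\zeta^2$ and $\zeta$ in $\chi$ have modulus at most $3$. Their imaginary parts give

$$s(1+\alpha)\nu\le3,\qquad s\,|(1+\alpha)\beta-(1+2\alpha)\nu|\le3.$$

It follows that $s(1+\alpha)\beta\le9$. Since $\lambda>0$ implies $\alpha\beta+\nu>1$, we obtain $s\le12$. This bounds the first two entries of (3). □

*Proof of Corollaries 1 and 2.* For Corollary 1, substitute $\lambda=\frac12+(\nu-1)\omega$ into Theorems 1 and 2 and use Lemma 1.

For Corollary 2(i), Theorem 2 gives $\mathcal C=\Omega(\max\{X,Y\})$, where

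$$X=(1+\alpha)(L+\ell\sqrt\omega),\qquad Y=\frac{\ell\omega^{3/2}}{\sqrt{1+\alpha}}.$$

Now $X\ge L$ and $\max\{X,Y\}\ge X^{1/3}Y^{2/3}=(L+\ell\sqrt\omega)^{1/3}\ell^{2/3}\omega$. This proves the lower bound. The order $LM^{-1/3}$ is attained by Corollary 1 at $\omega=\max\{2,M^{1/3}\}$.

For (ii), the first and fourth entries of (3), with $\beta\le2/\omega$, give $\mathcal C=\Omega(L+\ell\omega)$ for all parameters. Corollary 1 with $\nu=2$ matches this bound. □

### D.3 Analysis in the agnostic setting

*Proof of Corollary 3.* The objective in (1) is convex-concave, so $F$ is monotone. Its first block changes by at most $L_1\|\theta-\theta'\|+L_0\|\pi-\pi'\|_1$. Its second block changes by at most $L_0\|\theta-\theta'\|$ in the maximum norm. Assumption 2 therefore holds with $L=L_0+L_1$.

On $\Lambda$ we have $\sum_i\pi_i^2\le a/M$. The Hessian of the negative entropy is at least $(M/a)I$ there, so $\|\pi-\pi'\|_2^2\le\frac{2a}M\mathrm{KL}(\pi\|\pi')$. Hence

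$$\sum_i\|F_i(z)-F_i(z')\|^2\le\frac{2a}ML_1^2\|\theta-\theta'\|^2+2L_0^2\|\pi-\pi'\|_2^2\le\frac{4a}ML^2D(z,z').$$

Apply Theorem 1 with $\ell=L\sqrt{2a/M}$. □

*Proof of Theorem 3.* Let $\theta\in\mathbb C$ and $0<c\le L_0$. Take $f_j(\theta)=c\operatorname{Re}(\iota^{-j}\theta)$ for $j\le4$, with gradient $c\iota^j$, and $f_j=0$ for $j>4$.

Put $q=\max\{1/M,a/(8M)\}$. Let $\pi^0$ give weight $q$ to each of the first four clients and split the rest equally. Every weight lies strictly between $0$ and $a/M$. Start from a small $\theta^0=\tau>0$ with $h_j^0=F_j(z^0)$, so that $h^0=0$ and $\Delta_j^0=0$.

Use the compressor $\mathcal Q(x)=(1+\sqrt{\omega-1}\,\psi)x$, where $\psi$ is uniform on $\{\pm1,\pm\iota\}$. It satisfies Definition 1.

**Step 1: linearization.** Fix $K$. The compressors have finitely many outcomes, each a linear map. The method is stationary at $\tau=0$, and the cap is inactive for small $\tau$. The iterates are therefore smooth in $\tau$.

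Put $\sigma=c\sqrt{2q}$ and $s=\gamma\sigma$. Let $\pi(y)$ be obtained by adding $\sqrt{q/2}\operatorname{Re}(\iota^{-j}y)$ to $\pi_j^0$ for $j\le4$. We expand the updates using $\sum_j\pi_j^0f_j=0$ and $\sum_{j\le4}\iota^j\operatorname{Re}(\iota^{-j}y)=2y$. This gives $z^k=(\tau x^k,\pi(\tau y^k))+O(\tau^2)$, where

$$x^{k+1}=x^k-\gamma(2v^k-v^{k-1}),\qquad y^{k+1}=y^k+s(2x^k-x^{k-1}),\qquad v^k=\sigma y^k+\xi^k. \tag{12}$$

Here $x^{-1}=x^0=1$ and $y^0=v^{-1}=0$. From now on, $v$, $h$, $\Delta_j$ and $\xi$ denote first-order coefficients in $\tau$. They satisfy

$$\xi^k=\sqrt{\omega-1}\sum_{j\le4}\psi_j^k\Delta_j^k,\qquad O_k:=\sum_{j\le4}\Delta_j^k=\sigma y^k-h^k.$$

Choose $\mathcal U=\{(\tau x,\pi(\tau y)):|x|^2+|y|^2\le1\}$. Since $\mathrm{KL}(\pi(\tau y)\|\pi^0)=\frac12\tau^2|y|^2+O(\tau^3)$, we have $V=4\tau^2+O(\tau^3)$. Also $\mathbf{Gap}(\bar z_K)=\tau^2\sigma\|(\bar x_K,\bar y_K)\|+O(\tau^3)$. Letting $\tau\to0$ yields

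$$\mathcal C\ge\frac\sigma4\sup_K\mathbb E\Big\|\sum_{k=1}^K(x^k,y^k)\Big\|. \tag{13}$$

**Step 2: the bound $1/(4\gamma)$.** For `ADI`, $P=\frac1{\zeta-1}+\frac1\zeta$. The means follow (12) with $\xi=0$, and the characteristic roots of this recursion solve $1\pm\iota sP=0$. For small $c$ they lie in the open disc, by Lemma 5 and conjugation. The means therefore tend to zero. Summing the first equation of (12) gives $s\sum_k\mathbb Ey^k=1$. By (13), $\mathcal C\ge1/(4\gamma)$.

**Step 3: instability.** By (12), the part of $v$ driven by the noise is $\xi/(1+s^2P^2)$. Since $O=v-h-\xi$, we have $O_k=o_k+\sum_{l<k}\phi_{k-l}\xi^l$, where $o_1=\sigma s\ne0$ and

$$\phi(\zeta)=\frac{\zeta-1}{(\zeta-1+\beta)(1+s^2P^2)}-1.$$

Suppose $s\le\beta=1/\omega$, and consider the arc $\zeta=e^{\iota\varphi}$ with $s\le\varphi\le s+s^2$. On this arc $P=1/(\iota\varphi)+O(1)$, so $|1+s^2P^2|=O(s)$ with an absolute constant. Moreover, $|\zeta-1|\ge s/2$ and $|\zeta-1+\beta|\le3\beta$. Thus $|\phi|\ge c_1\omega-1$ on an arc of length $s^2$. For large $\omega$ this gives

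$$\|\phi\|^2\ge c_2s^2\omega^2,$$

where $c_1,c_2>0$ are absolute constants.

The conditional law of $\xi^k$ is invariant under multiplication by $\iota$. By Jensen's inequality, the conditional mean of $|\xi^k|$ is at least

$$\sqrt{\omega-1}\,\max_j|\Delta_j^k|\ge\tfrac14\sqrt{\omega-1}\,|O_k|.$$

Lemma 2(b) therefore applies with $\kappa=(\omega-1)/64$.

Choose an absolute constant $c_3$ such that $s=c_3\omega^{-3/2}$ gives $\kappa c_2s^2\omega^2>1$. For $\omega\ge c_3^2$, this $s$ is at most $\beta$. Since $2q\ge a/(4M)$, it is realized by some $c\le L_0$ whenever $\gamma L_0\sqrt{a\omega^3/M}\ge2c_3$. By Lemma 3, the sequence $W_k$ of Lemma 2 is then unbounded.

The coefficient of $\xi^{K-1}$ in $\sum_{k=1}^Kx^k$ is $-2\gamma$, so

$$\mathbb E\Big|\sum_{k=1}^Kx^k\Big|\ge2\gamma\sqrt{\kappa W_{K-1}}.$$

By (13), $\mathcal C=\infty$. Together with Step 2 and Corollary 3, this proves the theorem.

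For the sparsifier, the conditional variance of $\xi^k$ is at least $(\omega-1)|O_k|^2/4$. The same argument with Lemma 2(a) proves the statement about the root-mean-square gap. □
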